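# Lower Bounds for the Additive Term in Sublinear Time Quantum Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

For $Q,K,V\in\mathbb R^{n\times d}$, attention is the matrix $D^{-1}AV$, where $A=\exp(QK^\top)$ entrywise and $D$ holds the row sums of $A$. Song, Xue, Zhang and Zhang gave a quantum data structure for its rows whose preprocessing scales as $\sqrt n$ when the $\lambda$-statistical dimension $s_\lambda$ of the exponential kernel is small. Their error bound contains a term $\lambda\sqrt n$, every row sum must exceed this term, and they ask whether the factor $\sqrt n$ can be removed.

We replace the factor in both places by a parameter $g\in[1,\sqrt n]$. For small constant accuracy and inputs with $s_\lambda\le4$, we prove the following.

- Suppose preprocessing makes $P$ quantum row queries, and each answer sees $Q,K$ only through $T\ge1$ kernel values, as in their algorithm. If the dimension is unrestricted, then $(P+\sqrt n)\,T=\Omega(n/g)$.
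- Suppose the structure stores $S\ge1$ bits and each answer reads $T\ge1$ input rows. Then $S^3T=\Omega(n/g^2)$, even for $d=O(\log n)$ and unlimited preprocessing.

For quantum answers both bounds hold with $T^2$ in place of $T$. Up to factors polynomial in $s_\lambda$, the inverse accuracy and $\log n$, we match the first bound along its whole curve. We match the second at both ends, counting memory in words. For unrestricted data structures with $n^{o(1)}$ query time, we show that beating the first bound polynomially would give $(1+\eta)$-approximate near neighbor decision on $N$ points with space $N^{O(1/\eta)}$ and query time $N^{o(1)}$.

## 1 Introduction

Attention [VSP+17] compares each of $n$ queries with each of $n$ keys, which makes it the bottleneck of transformers on long inputs. Given $Q,K,V\in\mathbb R^{n\times d}$, write
$$\mathrm{Att}(Q,K,V)=D^{-1}AV,\qquad A=\exp(QK^\top),\qquad D=\mathrm{diag}(A\mathbf 1_n),$$
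with the usual factor $1/\sqrt d$ absorbed into $Q$ and $K$.

Song, Xue, Zhang and Zhang [SXZZ26] showed that a quantum computer can prepare to output any row of this matrix without reading most of the input. Let $s_\lambda$ be the statistical dimension of the exponential kernel on the $2n$ queries and keys. Their preprocessing makes $\widetilde O(\epsilon^{-1}\sqrt n\,s_\lambda)$ row queries and leaves $\widetilde O(s_\lambda^2+s_\lambda d)$ numbers in memory. An answer takes $\widetilde O(s_\lambda)$ kernel evaluations. If all row sums are at least $2(\epsilon\|A\|+\lambda\sqrt n)$ and a rank condition holds, the answers have Frobenius error
$$O\big(\|D^{-1}\|\,(\epsilon\|A\|_F+\lambda\sqrt n)\,\|V\|_F\big).\tag{1}$$

The term $\lambda\sqrt n$ limits this result. It forces $\lambda$ to lie a factor $\sqrt n$ below the row sums, and lowering $\lambda$ by that factor can raise $s_\lambda$ by the same factor. The authors suspect that the loss is pessimistic and pose its removal as an open question [SXZZ26, Section 5]. They also report measurements suggesting that $O(\lambda)$ is the right size in practice.

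We show that the factor is forced by the resources their data structure uses. Replace $\lambda\sqrt n$ by $\lambda g$. If answers are computed from polylogarithmically many kernel values, the optimal preprocessing cost is $n/g$, up to logarithms and an additive $\sqrt n$. At $g=1$ it is therefore no longer polynomially sublinear. If answers may instead use polylogarithmically many input rows in any way, then $g=1$ needs about $n^{1/3}$ bits of memory. Both statements hold when $s_\lambda\le 4$. We also give data structures showing that every intermediate $g$ can be reached at the price these bounds set.

We change the row sum hypothesis together with the error term because the hypothesis is the real obstacle. If it is kept, running the original algorithm with $\epsilon\lambda$ absorbs the additive term into $\epsilon\|A\|_F$. This costs only powers of $1/\epsilon$, since $s_{\epsilon\lambda}\le s_\lambda/\epsilon$.

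**Quantum Computation Model.** We use the model of [SXZZ26]. Preprocessing has quantum access to the rows of $Q,K,V$ and writes a classical memory of polynomial size. The query procedure receives $i\in[n]$, reads the memory without changing it, and may access the input again. It can be classical, as in [SXZZ26], or quantum. Our algorithms use QRAM and exact arithmetic, with one stored number per word. In our lower bounds, a procedure that exceeds its budget is stopped and counted as failing.

## 2 Preliminary

**Notation.** The rows of $Q$ and $A$ are $q_i$ and $a_i$, and $D_i$ is the $i$-th row sum. We write $\|\cdot\|$ for the spectral norm. The matrix $E\in\mathbb R^{2n\times2n}$ has entries $\exp(\langle x,x'\rangle)$ over the queries followed by the keys, and $s_\lambda=\mathrm{tr}[E(E+\lambda I)^{-1}]$. We set
$$s=1+s_\lambda,\qquad h=\sqrt n/g .$$
The notation $\widetilde O$ hides logarithms, and $O^*$ hides a polynomial in $s$, $1/\epsilon$ and $\log n$. "With high probability" means $1-1/\mathrm{poly}(n)$. We assume $n$ is large.

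Fix a constant $C\ge1$ and put $c=1/(300C)$. The constants in our lower bounds depend only on $C$.

**Definition 2.1 ($g$-accuracy).** Let $\Delta=\|D^{-1}\|(\epsilon\|A\|_F+\lambda g)$. A data structure that is given $\epsilon$ and $\lambda$ is *$g$-accurate* if, on every input with $\Delta\le1/2$, its matrix of answers $\widetilde R$ satisfies
$$\|\widetilde R-\mathrm{Att}(Q,K,V)\|_F\le C\Delta\|V\|_F$$
with probability at least $0.99$.

**Definition 2.2 (Kernel-based queries).** A query procedure is *kernel-based* if it accesses $Q$ and $K$ only through entries of $E$. This places no restriction on preprocessing.

The data structure of [SXZZ26] has kernel-based queries. It is $\sqrt n$-accurate with $C=6$, subject to its rank condition. We omit that condition, since Theorem 10.1 does not need it. Our lower bounds use accuracy and cost guarantees only on inputs with $s_\lambda\le4$.

**Numerical Linear Algebra.** Our algorithms use three known subroutines.

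**Lemma 2.3 ([SXZZ26, Theorem 6.6], building on [MM17]).** With $O^*(\sqrt n)$ row queries and $O^*(\sqrt n\,d)$ time, one can find a set $\mathcal L$ of $\widetilde O(s)$ landmarks such that, with high probability, $\widetilde E=E_{*,\mathcal L}E_{\mathcal L,\mathcal L}^\dagger E_{\mathcal L,*}$ satisfies $\widetilde E\preceq E\preceq\widetilde E+\lambda I$.

**Lemma 2.4 ([AG23, Theorem 3.1], rescaled).** Given row access to $U\in\mathbb R^{n\times r}$, one can compute $\widetilde G$ with $\frac13U^\top U\preceq\widetilde G\preceq U^\top U$, with high probability, using $\widetilde O(\sqrt n)\,\mathrm{poly}(r)$ queries and time.

**Lemma 2.5 ([SXZZ26, Lemma 8.6 and Theorem 8.8]).** With $\widetilde O(\sqrt n/\epsilon)$ row queries and $\widetilde O(\sqrt n\,d/\epsilon)$ time, one can draw $\widetilde O(\epsilon^{-2})$ weighted rows of $V$ with the following property. For any fixed $a\in\mathbb R^n$, the entries of $a$ at the sampled indices give, in time $\widetilde O(\epsilon^{-2}d)$, a vector $z$ with $\|z-V^\top a\|_2\le\epsilon\|a\|_2\|V\|_F$ with high probability.

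**Quantum Primitives.**

**Lemma 2.6 ([BBHT98, DH96, BHMT02, Mon15]).** Let $f:[n]\to\mathbb R$ have $r$ nonzero values. Each of the following succeeds with high probability, with the stated number of evaluations of $f$ and other operations.

1. The support can be listed at cost $\widetilde O(\sqrt{n(r+1)})$.
2. If $r\ge1$, a uniform element of the support can be drawn at cost $\widetilde O(\sqrt{n/r})$.
3. If $f\ge0$, its sum can be estimated within a factor $1\pm\epsilon$ at cost $\widetilde O(\sqrt n/\epsilon)$.
4. If $f$ has mean square at most a known $\sigma^2$, its mean can be estimated within $\pm\eta$ at cost $\widetilde O(1+\sigma/\eta)$.

**Lemma 2.7 (Hybrid argument, [BBBV97]).** Fix a $T$-query algorithm and a reference oracle. Suppose a random oracle differs from the reference at each fixed address with probability at most $\pi$. Then the expected total variation distance between the two output distributions is at most $T\pi$ for a classical algorithm and $2T\sqrt\pi$ for a quantum one.

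## 3 Technical Overview

### 3.1 Hide the Row Sums via Small Singular Values

Consider $m$ special rows, each of which may or may not attend to a group of $\ell$ keys, with weight $1/\ell$ per key. Each such choice changes a row sum by 1. If there are $b$ such keys in total, the block has Frobenius norm at most $\sqrt{mb}/\ell$, which is tiny for large $\ell$. We place the points so that their total contribution to the *trace* of $E$ is also $O(\sqrt{mb}/\ell)$. Once $\lambda$ exceeds this contribution, they add at most 1 to $s_\lambda$.

### 3.2 Expose the Row Sums via Anchor Keys

The guarantee (1) is generous, so putting values on these keys would not make the instance hard. Instead we add $m$ anchor keys, which carry all the values and on which every special row has total weight 1. The special rows now have the same numerator, and their outputs have constant Frobenius norm in total. A hidden group roughly doubles the denominator. An accurate data structure must therefore know, for most special rows, whether the group is there.

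This gives a memory bound directly. For a preprocessing bound we scatter the special rows among all $n$ rows. With far fewer than $\sqrt{nm}$ queries, preprocessing behaves almost as if a typical special row were absent. That row then arrives as a fresh search problem.

### 3.3 Estimate the Row Sums via an Entrywise Envelope

The algorithm of [SXZZ26] uses the row sums of the Nyström approximation. We use the approximation only to decide which entries of $A$ to sample. Positivity of $A$ yields an envelope
$$A_{ij}/D_i\le w_j+\gamma_i\sqrt{w_j/n},\qquad \sum_jw_j=O^*(1),\qquad\sum_i\gamma_i^2=O^*(h^2).$$
A list of $O^*(M)$ keys then serves all rows with $\gamma_i\le M$. Because the second term involves only $\sqrt{w_j}$, this list can be drawn at cost $O^*(\sqrt n)$, whereas generic quantum sampling costs $\sqrt{nM}$. The remaining $O^*(h^2/M^2)$ rows are found by Grover search and tabulated.

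> **Algorithm 1.** Data structure with parameter $M\in[1,h]$.
>
> **Preprocess.**
> 1. Compute landmarks, and oracles for $w_j$ and $\gamma_i$ (Lemma 9.2).
> 2. For $\Gamma=M,2M,4M,\dots$, up to the first $\Gamma\ge h$, draw a weighted list of keys of level $\Gamma$ (Lemma 9.3).
> 3. Find all rows with $\gamma_i>M$. For each, compute an estimate $\widehat D_i$ from the list of the least level $\Gamma\ge\gamma_i$.
> 4. Sample rows of $V$ (Lemma 2.5). Store these rows with their keys, the table of step 3, and the list of level $M$.
>
> **Query$(i)$.**
> 1. Look up $\widehat D_i$. If it is absent, estimate it from the stored list.
> 2. Compute $z\approx V^\top a_i$ from the sampled values, and return $z/\widehat D_i$.

### 3.4 Main Result

**Theorem 3.1 (Informal version of Theorems 7.1, 8.2 and 8.3).** Consider a $g$-accurate data structure with $\epsilon\le c$, on inputs with $s_\lambda\le4$. Let it make $P$ row queries in preprocessing and store $S\ge1$ bits. Put $\kappa=1$ if its query procedure is classical and $\kappa=2$ if it is quantum.

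1. If an answer uses $T\ge1$ row queries, then $S^3T^\kappa=\Omega(n/g^2)$, already in dimension $O(\log n)$.
2. If an answer is kernel-based and uses $T\ge1$ evaluations, then $(P+\sqrt n)T^\kappa=\Omega(n/g)$, already in dimension $O(T^\kappa)$.
3. If, in polylogarithmic dimension, $(P+\sqrt n)g\le n^{1-\Omega(1)}$ and an answer takes time $n^{o(1)}$, then $(1+\eta)$-approximate near neighbor decision has space $N^{O(1/\eta)}$ and query time $N^{o(1)}$.

**Theorem 3.2 (Informal version of Theorem 10.1).** Suppose all row sums are at least $\lambda g$. Algorithm 1 has Frobenius error at most $\epsilon\|D^{-1}A\|_F\|V\|_F$ with high probability. It makes $O^*(n/(gM))$ row queries in preprocessing and $O^*(M^{1/\kappa})$ kernel evaluations per answer.

Table 1 lists the regimes in which our upper and lower bounds meet. Its last line uses Proposition 10.2.

| Restriction | Resource | Optimal order | At $g=1$ |
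|---|---|---|---|
| Kernel-based, $T=\widetilde O(1)$ | $P+\sqrt n$ | $n/g$ | $n$ |
| Kernel-based, $P=\widetilde O(\sqrt n)$ | $T$ (classical, quantum) | $h,\ \sqrt h$ | $n^{1/2},\ n^{1/4}$ |
| Row access, $T=\widetilde O(1)$ | Memory | $h^{2/3}$ | $n^{1/3}$ |
| Row access, memory $\widetilde O(1)$ | $T$ (classical, quantum) | $h^2,\ h$ | $n,\ n^{1/2}$ |

*Table 1: Costs for $s_\lambda\le4$ and small constant $\epsilon$, up to logarithms. Memory is counted in bits for lower bounds and in words for upper bounds.*

## 4 Related Work

**Lower Bounds for Attention.** Computing the whole output is hard under the strong exponential time hypothesis [AS23, HAP+26]. Space lower bounds are known for streaming attention and attention coresets [HO25, LAK26, CFI+26a, CFI+26b], and these are closest to Theorem 7.1. In particular, [CFI+26b] also uses groups of identical keys and separates queries from keys along a common direction. Those bounds are not stated in terms of $s_\lambda$. Here the joint kernel must have constant statistical dimension, and preprocessing may see all the queries. Lower bounds for attention through a vector search oracle appear in [ZSPA26]. We know of no earlier lower bound on the additive term in (1).

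**Data Structures and Sampling.** Our proofs use the adversary argument of Ambainis [Amb02] and the dense decomposition of [GLM+16, CDGS18]. Reducing near neighbor problems to kernel sums is a known idea [BIS17, CS17]. Our addition is a construction that carries these problems through both the bound on $s_\lambda$ and the weak guarantee (1). Lemma 9.1 combines the uniform sampling argument of [CLM+15] with the idea of deriving sensitivities from $\ell_\infty$ coresets [VX12]. Quantum sensitivity sampling for other problems is studied in [SWZ25].

## 5 Conclusion

The factor $\sqrt n$ in (1) cannot be reduced polynomially if the memory and query cost of [SXZZ26] are kept. Nor can it be reduced if their preprocessing cost and kernel-based query cost are kept. In the second setting we determine the whole trade-off.

Three limitations remain. (1) With both large memory and direct access to $q_i$, we prove only a reduction from near neighbor search, not an unconditional bound. Theorem 8.2 does not cover this case. Its dimension has to grow with $T$, because $d$ suitably chosen kernel values determine a row of $A$. (2) The memory bound is matched only at its two ends. (3) We do not optimize the dependence on $s_\lambda$ or $\epsilon$.

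**Roadmap.** Section 6 builds the hard instances. Sections 7 and 8 prove the lower bounds. Section 9 estimates the row sums, and Section 10 completes the algorithms.

## 6 The Hard Instances

Fix integers $m,b\in[1,n/2]$ and $\ell\ge1$, and reals $L\ge0$ and $t\le1$. Put
$$\sigma=\frac{\ln(b/m)}{4\ln n},\qquad\alpha=\ln n+\sigma,\qquad\alpha'=\ln n-\sigma,\qquad Z=\ell e^{\alpha\alpha'+Lt}.$$

**Definition 6.1.** An *instance* has $m$ special queries, and its other queries are plain. Its first $m$ keys are anchors, at most $b$ further keys are live, and the rest are blank. Each special query carries a unit vector $y$, and each live key carries a unit vector $z$. The points are:

| Type | Point |
|---|---|
| Special query | $(\alpha,\,0,\,0,\,\sqrt L\,y)$ |
| Plain query | $(\ln(Z/n)/\alpha',\,\xi_1,\,\xi_2,\,\mathbf 0)$ |
| Live key | $(\alpha',\,0,\,0,\,\sqrt L\,z)$ |
| Anchor key | $(\ln(Z/m)/\alpha,\,1,\,0,\,\mathbf 0)$ |
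| Blank key | $(\ln(Z/(10n))/\alpha,\,0,\,1,\,\mathbf 0)$ |

The numbers $\xi_1,\xi_2$ are chosen so that a plain query has inner product $\ln(Z/n)$ with anchors and blanks. Each anchor has value $(m^{-1/2},0,\dots,0)$, and all other values are zero. We set $\lambda=3cZ/g$.

Thus $\|V\|_F=1$, and $Z$ and $\lambda$ depend only on the parameters. The entries of $A/Z$ are:

| | Anchor | Live | Blank |
|---|---|---|---|
| Special | $1/m$ | $\ell^{-1}e^{L(\langle y,z\rangle-t)}$ | $1/(10n)$ |
| Plain | $1/n$ | $1/n$ | $1/n$ |

**Lemma 6.2.** Suppose that
$$\zeta:=e^{L(1-t)}\,\frac{\sqrt{mb}}{\ell}\le\frac cg .\tag{2}$$
Then $s_\lambda\le4$, $\min_iD_i=Z$ and $\|A\|_F\le1.5Z$.

*Proof.* Plain rows sum to $Z$, and special rows receive $Z$ from the anchors alone. In $\|A/Z\|_F^2$, the plain rows contribute at most 1. The special rows contribute 1 on the anchors, at most $\zeta^2$ on the live keys, and at most $0.01$ on the blanks. The total is below $2.25$.

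Since $\alpha^2-\alpha'^2=\ln(b/m)$, the numbers $me^{\alpha^2}$ and $be^{\alpha'^2}$ are equal. Both therefore equal their geometric mean $\sqrt{mb}\,e^{\alpha\alpha'+2\sigma^2}$. As $|\sigma|\le1/4$, the diagonal entries of $E$ at special queries and live keys sum to at most
$$2e^{1/8}\sqrt{mb}\,e^{\alpha\alpha'+L}\le3\zeta Z\le\lambda .$$

Write $E=\Phi\Phi^\top$, so that equal points give equal rows of $\Phi$. The plain, anchor and blank points take only three values. Hence $\Phi^\top\Phi$ is a PSD matrix of rank at most 3 plus a PSD matrix of trace at most $\lambda$. By Weyl's inequalities, the eigenvalues of $E$ after the third sum to at most $\lambda$. This gives $s_\lambda\le3+1$. ∎

Call a special row *low* if $D_i\le1.2Z$ and *high* if $D_i\ge2Z$. Given an answer $\widetilde r_i$, we classify row $i$ as high when $\sqrt m\,(\widetilde r_i)_1<2/3$, and as low otherwise.

**Lemma 6.3.** Assume (2) and $\epsilon\le c$, and suppose every special row is low or high. Then a $g$-accurate data structure classifies a uniformly random special row correctly with probability at least $0.98$.

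*Proof.* Lemma 6.2 gives $\Delta\le4.5c$. So with probability $0.99$ the Frobenius error is at most $1/60$. The true first coordinate of a special row is $m^{-1/2}Z/D_i$. The ratio $Z/D_i$ is at least $5/6$ for low rows and at most $1/2$ for high rows. A misclassified row thus has squared error at least $1/(36m)$, and there can be at most $m/100$ such rows. ∎

A *labelled instance* has $t=1$ and $L=2\ln(10n)$. Its unit vectors come from a set of labels with pairwise inner products at most $1/2$, and each label is carried by either $0$ or $\ell$ live keys. In a special row, the blanks and the keys with other labels contribute at most $0.1Z$ in total. The row is therefore high if its label occurs among the keys, and low otherwise.

**Remark 6.4.** The measurements in [SXZZ26, Section 10] find that $\|D^{-1}\|\|A\|$, $\|A\|_F/\|A\|$ and $\max_iD_i/\|A\|$ are small constants. The last is taken as evidence that $\lambda\sqrt n$ behaves like $\lambda$. In a labelled instance satisfying (2) we have $\|A\|\ge Z$, so the three quantities are at most $1.5$, $1.5$ and $2.1$. These measurements alone therefore cannot justify dropping the factor.

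## 7 Lower Bound for Memory

Recall that $\kappa=1$ for classical query procedures and $\kappa=2$ for quantum ones.

**Theorem 7.1.** Let $\epsilon\le c$, and let $d$ be at least a sufficiently large multiple of $\log n$. Suppose a $g$-accurate data structure, on inputs with $s_\lambda\le4$, stores $S\ge1$ bits and makes at most $T\ge1$ row queries per answer. Then, whatever its preprocessing,
$$S^3T^\kappa=\Omega(n/g^2).$$

*Proof.* Put $m=320S$ and $B=400T^\kappa$. Suppose for contradiction that $2\sqrt{m^3B/n}\le c/g$.

*The distribution.* Choose labels $y_1,\dots,y_m$, for which normalized random sign vectors in dimension $O(\log n)$ suffice. Let the first $m$ queries be special, with these labels. Set $\ell=\lfloor n/(2mB)\rfloor$, and reserve $mB$ disjoint slots of $\ell$ non-anchor keys each, indexed by $[m]\times[B]$.

Draw $x_1,\dots,x_m$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform in $[B]$. Call this distribution $\nu$. If $x_i\neq0$, the keys of slot $(i,x_i)$ are live with label $y_i$. All other non-anchor keys are blank.

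With $b=m\ell$ we have $\zeta=m/\sqrt\ell\le2\sqrt{m^3B/n}$, so (2) holds. By Lemma 6.3, for uniform $i\in[m]$, the data structure decides whether $x_i=0$ with probability at least $0.98$. By choosing the best memory for each $x$, we may assume that the memory is a function of $x$.

*Conditioning on the memory.* Fix a memory value, and let $\mathcal X$ be the set of $x$ that produce it. While $\nu(\mathcal X)\ge2^{-S}/100$, choose a partial assignment $x_J=u$ with $|J|$ as large as possible subject to
$$\nu(x_J=u\mid\mathcal X)\ge1.2^{|J|}\,\nu(x_J=u).$$
The empty assignment always qualifies. Remove the *cell* $\mathcal X\cap\{x_J=u\}$ from $\mathcal X$ and repeat. Over all memory values, the inputs left outside cells have probability at most $0.01$.

The left side above is at most $\nu(x_J=u)/\nu(\mathcal X)$. Hence $1.2^{|J|}\le100\cdot2^S$, which gives $|J|\le32S=m/10$. By maximality, for each $i\notin J$, every value of $x_i$ has at most $1.2$ times its original probability within the cell.

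*Answering within a cell.* Take as reference the input with $x_J=u$ and all other $x_i=0$. Each key differs from the reference with probability at most $1/B$. By Lemma 2.7, running the query procedure on the reference changes its success probability by at most $0.1$.

The memory is constant on the cell, so the answer on the reference is independent of $x$. For $i\notin J$, it is correct with probability at most $1.2\cdot\frac12=0.6$. The overall success probability is thus at most $0.01+0.1+0.1+0.6<0.98$, a contradiction. ∎

## 8 Lower Bounds for Preprocessing

We first show that a typical special row is effectively unseen by preprocessing. Fix the keys and values of an instance. Let $\mathcal D$ be a distribution on unit vectors, each of which gives a low or a high row. Draw the following objects.

- The input $X'$ has $m-1$ special queries at uniformly random positions, with independent vectors from $\mathcal D$.
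- The index $i$ is a uniformly random plain row of $X'$.
- The input $X$ is $X'$ with row $i$ made special, carrying a fresh $y\sim\mathcal D$.

**Lemma 8.1.** Assume (2) and $\epsilon\le c$. Let a $g$-accurate data structure make $P\le\sqrt{nm}/600$ row queries in preprocessing. If we preprocess $X'$ and then answer query $i$ with access to $X$, row $i$ is classified correctly with probability at least $0.88$.

*Proof.* Given $X$, the index $i$ is uniform among $m$ rows. Given $X'$, it is uniform among $n-m+1$ rows. If we preprocessed $X$, the success probability would be at least $0.98$ by Lemma 6.3.

Purify the preprocessing, and let $\psi,\psi'$ be its states on $X,X'$ just before some query. Let $\Pi_i$ project onto queries to row $i$ of $Q$. The two oracles agree elsewhere, so the query changes $\langle\psi,\psi'\rangle$ by at most $2\|\Pi_i\psi\|\,\|\Pi_i\psi'\|$. The two uniformity statements give
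$$\mathbb E\|\Pi_i\psi\|^2\le\frac1m,\qquad\mathbb E\|\Pi_i\psi'\|^2\le\frac1{n-m+1}\le\frac2n .$$
By Cauchy–Schwarz, the final states satisfy $\mathbb E[1-|\langle\psi,\psi'\rangle|]\le3P/\sqrt{nm}\le1/200$.

The two memory distributions are within total variation distance $\sqrt{2(1-|\langle\psi,\psi'\rangle|)}$. By concavity, this distance is at most $0.1$ in expectation. ∎

**Theorem 8.2.** Let $\epsilon\le c$, $T\ge1$ and $d\ge400T^\kappa+4$. Suppose a $g$-accurate data structure, on inputs with $s_\lambda\le4$, makes $P$ row queries in preprocessing and has a kernel-based query procedure using at most $T$ evaluations. Then, whatever its memory,
$$(P+\sqrt n)\,T^\kappa=\Omega(n/g).$$

*Proof.* Put $P'=P+\sqrt n$, $m=\lceil(600P')^2/n\rceil$ and $N=200T^\kappa$. Then $\sqrt{m/n}\le601P'/n$. It therefore suffices to derive a contradiction from $2N\sqrt{m/n}\le c/g$.

Take orthonormal labels $y_0,y_1,\dots,y_{2N}$. Give each of $y_1,\dots,y_N$ to $\ell=\lfloor n/(2N)\rfloor$ live keys, and put $b=N\ell$. Then $\zeta=\sqrt{mN/\ell}\le2N\sqrt{m/n}$, so (2) holds. Let $\mathcal D$ be uniform on $y_1,\dots,y_{2N}$. By Lemma 8.1, the query procedure decides with probability at least $0.88$ whether the label $y$ of row $i$ occurs among the keys.

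Condition on $X'$, on $i$ and on the memory. The label $y$ is still uniform. Take as reference the kernel matrix in which row $i$ is special with label $y_0$. By orthonormality, an entry of $E$ differs from the reference only if it pairs query $i$ with another point labelled $y$. For a fixed entry this has probability at most $1/(2N)$.

On the reference, the answer is independent of $y$ and is correct with probability $1/2$. Lemma 2.7 bounds the true success probability by $0.6$, a contradiction. ∎

We now allow arbitrary access to $q_i$. In *$(1+\eta)$-approximate near neighbor decision*, one stores $N$ points of a Hamming cube and a radius $r\ge1$. Given a query, one must say with probability $2/3$ whether some point is within distance $r$ or all points are at distance at least $(1+\eta)r$.

The standard solution with fast queries uses space $N^{O(1/\eta^2)}$ [KOR00, IM98]. This exponent is optimal for a constant number of probes [AIP06], and for hashing-based structures with $N^{o(1)}$ query time [ALRW17]. We know of no structure with $N^{o(1)}$ query time that achieves exponent $O(1/\eta)$.

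**Theorem 8.3.** Fix $\delta>0$ and $\epsilon\le c$. Suppose that for all large $n$ and all $d\le\log^2n$ there is a $g$-accurate data structure which, on inputs with $s_\lambda\le4$, has query time $n^{o(1)}$ and satisfies $(P+\sqrt n)g\le n^{1-\delta}$. Then for every fixed $\eta\in(0,1]$, near neighbor decision in dimension $N^{o(1)}$ has a randomized data structure with $N^{O(1/(\delta\eta))}$ words and query time $N^{o(1)}$. Its query procedure is classical if the given one is. No bound on its construction time is claimed.

*Proof.* *Reducing the dimension.* Following [KOR00], consider the $\pm1$ parity of a random set that contains each coordinate with probability $1/(4r)$. Two points at distance $u$ have correlation $(1-1/(2r))^u$. The values at $u=r$ and $u=(1+\eta)r$ differ by at least $\eta/6$.

Map each point to $O(\eta^{-2}\log N)$ independent parities, scaled to a unit vector. Let $z_1,\dots,z_N$ be the images of the stored points, let $y$ be the image of the query, and put $t=(1-1/(2r))^r-\eta/24$. By Hoeffding's inequality, with probability $0.99$,
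$$\max_j\langle y,z_j\rangle\ge t\ \text{ in the near case},\qquad\max_j\langle y,z_j\rangle\le t-\eta/12\ \text{ in the far case}.$$
Let $Y$ be the finite set of scaled sign vectors that satisfy one of these two conditions.

*The instance.* Put $L=12\ln(10N)/\eta$. Give each $z_j$ to $\ell=\lfloor n/(2N)\rfloor$ live keys, and choose $m$ and $b$ as in Theorem 8.2. A near vector gives a high row. A far vector receives at most $0.1Z$ from live keys and $0.1Z$ from blanks, so it gives a low row. Moreover,
$$\zeta\le2Ne^{L}\sqrt{m/n}=O\big(N(10N)^{12/\eta}\,n^{-\delta}/g\big).$$
So (2) holds for some $n=N^{\Theta(1/(\delta\eta))}$. For large $N$ the dimension is at most $\log^2n$.

*The data structure.* For a distribution $\mathcal D$ on $Y$, store $X'$, the index $i$, and the memory obtained by preprocessing $X'$. To answer $y$, run query $i$ with row $i$ replaced by the special query carrying $y$. By Lemma 8.1, this succeeds with probability at least $0.88$ for $y\sim\mathcal D$.

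This holds for every $\mathcal D$. By the minimax theorem, some mixture of these structures succeeds with probability at least $0.85$ on each $y\in Y$. Each structure has $\mathrm{poly}(n)$ words and query time $n^{o(1)}=N^{o(1)}$. ∎

## 9 Estimating the Row Sums

We turn to the upper bounds. The first lemma writes each vector of a low-dimensional family as a combination of the family, with coefficients that are small in two norms at once.

**Lemma 9.1.** Let $u_1,\dots,u_n\in\mathbb R^r$ be given by row access. With $\widetilde O(\sqrt n)\,\mathrm{poly}(r)$ queries and time, one can build a procedure that computes a number $\omega_j\in[1/(2n),1]$ from $u_j$ in time $\mathrm{poly}(r,\log n)$. With high probability, $\sum_j\omega_j=O(r\log n)$, and for every $j$ there is $\beta\in\mathbb R^n$ with
$$u_j=\sum_l\beta_lu_l,\qquad\|\beta\|_\infty\le4\omega_j,\qquad\|\beta\|_2^2\le4\omega_j .$$

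*Proof.* Say that a matrix $G$ *covers* $j$ if $u_ju_j^\top\preceq G$. For $X\subseteq[n]$ let $G_X=\sum_{l\in X}u_lu_l^\top$. Then $G_X$ covers $j$ exactly when $u_j=\sum_{l\in X}\beta_lu_l$ for some $\beta$ with $\|\beta\|_2\le1$.

For each $p\in\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$, draw $\Theta(\log n)$ independent sets $X$, each containing every index independently with probability $p$. For each set, use Lemma 2.4 to compute $\widetilde G$ with $G_X/3\preceq\widetilde G\preceq G_X$. Let $\omega_j$ be the least $p$ at which at least half of these matrices cover $j$. Put $\omega_j=1$ if there is no such $p$.

The sets are accessed through a random string. By [AdW22, Corollary 1], this string can be simulated with logarithmic overhead without changing the output distribution. The claims concern only the output, so we analyze truly random sets.

*The coefficients.* If $\omega_j=1$, take $\beta$ to be the $j$-th standard basis vector. Otherwise let $p=\omega_j$, and let $\mathcal E$ be the event that $G_X$ covers $j$ for a fresh set $X$ of rate $p$. By Hoeffding's inequality and a union bound over all $j$ and $p$, we may assume $\Pr[\mathcal E]\ge1/4$.

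On $\mathcal E$, choose a representation $\beta(X)$ of norm at most 1 supported on $X$, and let $\beta=\mathbb E[\beta(X)\mid\mathcal E]$. Since $\Pr[l\in X\mid\mathcal E]\le4p$, we have $|\beta_l|\le4p$. Cauchy–Schwarz also gives $\beta_l^2\le4p\,\mathbb E[\beta_l(X)^2\mid\mathcal E]$. Summing over $l$ gives $\|\beta\|_2^2\le4p$.

*The sum.* Call $j$ *exposed* at rate $p$ if $G_X/3$ fails to cover $j$ with probability more than $1/4$. With high probability, every $j$ that is not exposed has $\omega_j\le p$.

If $G_X/3$ does not cover $j$, some $x$ has $\langle u_j,x\rangle^2>x^\top G_{X\setminus\{j\}}x/3$. The leverage score $\tau_j(X\cup\{j\})=\max_x\langle u_j,x\rangle^2/(x^\top G_{X\cup\{j\}}x)$ then exceeds $1/4$. Leverage scores sum to at most $r$, so
$$r\ge\mathbb E\sum_{j\in X}\tau_j(X)=p\sum_j\mathbb E\,\tau_j(X\cup\{j\})\ge\frac p{16}\,\#\{\text{exposed }j\}.$$
The indices with $\omega_j=2p$ therefore contribute at most $32r$ to $\sum_j\omega_j$. Those at the smallest rate contribute at most 1. ∎

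Take $\widetilde E$ from Lemma 2.3, and let $\widetilde A$ be its query–key block. Put $F=E-\widetilde E$ and $H=A-\widetilde A$, so that $H_{ij}=F_{i,n+j}$. We have $0\preceq F\preceq\lambda I$ and $F\preceq E$. Each eigenvalue of $F$ is thus at most $\min\{\mu,\lambda\}\le2\lambda\mu/(\mu+\lambda)$, where $\mu$ is the corresponding eigenvalue of $E$. Using also $F^2\preceq\lambda F$, we obtain
$$\mathrm{tr}\,F\le2\lambda s,\qquad\sum_jH_{ij}^2\le\lambda F_{ii},\qquad H_{ij}^2\le F_{ii}F_{n+j,n+j}.\tag{3}$$

**Lemma 9.2 (Envelope).** Suppose $\min_iD_i\ge\lambda g$. With $O^*(\sqrt n)$ row queries and $O^*(\sqrt n\,d)$ time, one can build oracles for numbers $w_j\in[1/n,10]$ and $\gamma_i\in[0,h]$. A call costs $O(1)$ row queries and $O^*(d)$ time. With high probability,
$$\frac{A_{ij}}{D_i}\le w_j+\gamma_i\sqrt{\frac{w_j}n}\ \text{ for all }i,j,\qquad W:=\sum_jw_j=\widetilde O(s),\qquad\sum_i\gamma_i^2\le2sh^2 .$$

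*Proof.* Apply Lemma 9.1 to the vectors $u_j=E_{\mathcal L,n+j}$, and set
$$w_j=8\omega_j+2F_{n+j,n+j}/\lambda,\qquad\gamma_i=h\sqrt{F_{ii}/\lambda}.$$
Both can be computed from one input row and the stored landmarks. The two sums are bounded by Lemma 9.1 and (3).

For fixed $i$, the entry $\widetilde A_{ij}$ is a linear function of $u_j$. With the coefficients $\beta$ of Lemma 9.1,
$$A_{ij}=\sum_l\beta_l(A_{il}-H_{il})+H_{ij}\le4\omega_jD_i+2\sqrt{\omega_j\lambda F_{ii}}+\sqrt{F_{ii}F_{n+j,n+j}}\le w_jD_i+\sqrt{w_j\lambda F_{ii}} .$$
The first inequality uses $A_{il}\ge0$, Cauchy–Schwarz and (3). Finally, $\sqrt{\lambda F_{ii}}=\gamma_i\lambda g/\sqrt n\le\gamma_iD_i/\sqrt n$. ∎

**Lemma 9.3.** Assume the conclusions of Lemma 9.2, and let $1\le\Gamma\le2\sqrt n$. With $O^*(\sqrt n)$ oracle calls, one can draw a weighted list of $O^*(\Gamma)$ keys, called a *list of level $\Gamma$*. With high probability, for every $i$ with $\gamma_i\le\Gamma$, the weighted sum of $A_{ij}$ over the list lies in $(1\pm\epsilon/6)D_i$.

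*Proof.* For each of the $O(\log n)$ relevant powers of two $\theta\le16$, let $n_\theta$ be the number of keys with $\theta/2<w_j\le\theta$. Then $\theta n_\theta\le2W$. By Lemma 2.6, we can compute $\widehat n_\theta\in(1\pm\epsilon/12)n_\theta$.

Let $B$ be a large multiple of $\epsilon^{-2}\log n$. From each nonempty class draw
$$r_\theta=\big\lceil B\,\widehat n_\theta\,(\theta+\Gamma\sqrt{\theta/n})\big\rceil$$
independent uniform keys, and give each the weight $\widehat n_\theta/r_\theta$.

If $\gamma_i\le\Gamma$, the envelope places every weighted term in $[0,D_i/B]$. The expected total lies in $(1\pm\epsilon/12)D_i$. A Chernoff bound and a union bound over $i$ prove the accuracy claim.

Since $n_\theta\sqrt{\theta/n}\le\sqrt{\theta n_\theta}\le\sqrt{2W}$, we have $r_\theta=O^*(\Gamma)$. Up to logarithms, sampling from one class costs
$$r_\theta\sqrt{n/n_\theta}\le\sqrt n+2B\sqrt{\theta n_\theta}\,\big(\sqrt{\theta n}+\Gamma\big)=O^*(\sqrt n).\qquad∎$$

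## 10 Put Things Together

**Theorem 10.1 (Formal version of Theorem 3.2).** Let $\epsilon\in(0,1)$ and $1\le M\le h$, and suppose $\min_iD_i\ge\lambda g$. With high probability, the answers of Algorithm 1 satisfy
$$\big\|\widetilde r_i-V^\top a_i/D_i\big\|_2\le\epsilon\,\frac{\|a_i\|_2}{D_i}\,\|V\|_F\qquad\text{for all }i\in[n].\tag{4}$$
In particular, it is $g$-accurate with $C=1$. On the same event it has the following costs.

- Preprocessing makes $O^*(n/(gM))$ row queries and takes $O^*(nd/(gM))$ time.
- The memory has $O^*(Md+h^2/M^2)$ words.
- The query procedure is kernel-based. It makes $O^*(M)$ evaluations classically or $O^*(\sqrt M)$ quantumly, in $O^*(d)$ time each. The keys it uses are stored, so it can also be run with a single row query, to $q_i$.

*Proof.* *Accuracy.* Each row is served by a list of level at least $\gamma_i$. A classical procedure sums this list exactly. A quantum procedure estimates the sum within a factor $1\pm\epsilon/12$, using Lemma 2.6 and $O^*(\sqrt M)$ evaluations. In both cases $|\widehat D_i-D_i|\le\epsilon D_i/3$.

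Run Lemma 2.5 with accuracy $\epsilon/3$. Since $\|V^\top a_i\|_2\le\|a_i\|_2\|V\|_F$,
$$\Big\|\frac z{\widehat D_i}-\frac{V^\top a_i}{D_i}\Big\|_2\le\frac{\|z-V^\top a_i\|_2}{\widehat D_i}+\frac{|D_i-\widehat D_i|}{D_i\widehat D_i}\,\|V^\top a_i\|_2\le\frac{2\epsilon}3\cdot\frac{\|a_i\|_2\|V\|_F}{\widehat D_i}.$$
As $\widehat D_i\ge2D_i/3$, this proves (4). Summing squares gives Frobenius error at most $\epsilon\|D^{-1}A\|_F\|V\|_F\le\Delta\|V\|_F$. The condition $\Delta\le1/2$ implies $\min_iD_i\ge\lambda g$, so the structure is $g$-accurate.

*Cost.* Steps 1, 2 and 4 make $O^*(\sqrt n)$ row queries. At most $2sh^2/M^2$ rows have $\gamma_i>M$, so listing them takes $O^*(\sqrt n\,h/M)$ queries. Tabulating row $i$ takes $O^*(\gamma_i)$ kernel evaluations, and
$$\sum_{i:\,\gamma_i>M}\gamma_i\le\frac1M\sum_i\gamma_i^2\le\frac{2sh^2}M\le\frac{2s\sqrt n\,h}M .$$
Since $\sqrt n\,h=n/g$, the preprocessing bounds follow. The memory holds $O^*(M)$ input rows and $O^*(h^2/M^2)$ table entries. ∎

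Varying $M$ matches Theorem 8.2 along its whole curve. Taking $M=h^{2/3}$ matches Theorem 7.1 at $T=1$. Our last result matches the other end of that theorem.

**Proposition 10.2.** Suppose $\min_iD_i\ge\lambda g$. With unrestricted preprocessing, guarantee (4) can be achieved with high probability using $O^*(d)$ words of memory. Each answer makes $O^*(h^2)$ classical or $O^*(h)$ quantum row queries.

*Proof.* Store the landmarks, the vector $\sum_jE_{\mathcal L,n+j}$, and the sample of Lemma 2.5 with its keys. Together with $q_i$, these determine $\sum_j\widetilde A_{ij}$ exactly.

For uniform $j$, the variable $nH_{ij}$ has mean $D_i-\sum_j\widetilde A_{ij}$, and it can be evaluated by reading one key. By (3), its mean square is at most $n\lambda^2$. We estimate its mean within $\pm\epsilon\lambda g/3$. This takes $\widetilde O(h^2/\epsilon^2)$ classical samples by a median of means, or $\widetilde O(h/\epsilon)$ quantum queries by Lemma 2.6. The result satisfies $|\widehat D_i-D_i|\le\epsilon D_i/3$, and (4) follows as in Theorem 10.1. ∎

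## References

[AdW22] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. *SIAM J. Comput.*, 2022.

[AG23] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

[AIP06] A. Andoni, P. Indyk and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

[ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

[AS23] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[BBHT98] M. Boyer, G. Brassard, P. Høyer and A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.*, 1998.

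[BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[BIS17] A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017.

[CDGS18] S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

[CFI+26a] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[CFI+26b] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[CS17] M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.

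[DH96] C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

[HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[HO25] T. Haris and K. Onak. Compression barriers for autoregressive transformers. arXiv:2502.15955.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[KOR00] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[LAK26] E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[MM17] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

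[Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.

[SWZ25] Z. Song, D. P. Woodruff and L. Zhang. Sublinear time quantum sensitivity sampling. Preprint, 2025.

[SXZZ26] Z. Song, J. Xue, J. Zhang and L. Zhang. Sublinear time quantum algorithm for attention approximation. arXiv, 2026. Numbering follows the corrected version.

[VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[VX12] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

[ZSPA26] S. Zharkov, K. Singal, A. Padaki and A. Andoni. Attention via black-box vector search. arXiv:2610.10135.
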